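# Tight Minimax Sample Complexity of Good Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Good Policy Identification (GPI), an agent explores an unknown episodic MDP with $S$ states, $A$ actions and horizon $H$. It must return a policy whose value reaches a threshold $\mu_0$, or report that there is none, with error probability at most $\delta$. The known upper and lower bounds on the expected number of episodes differ by polynomial factors. We close this gap. Let $\Delta=|V^*-\mu_0|$, which the agent does not know. We give one algorithm whose expected sample complexity is of order

$$\frac{H^3SA+H^2\log\frac1\delta+H^2\log\log\frac{3H}{\Delta}}{\Delta^2}\ \text{ if }V^*>\mu_0,\qquad \frac{H^3SA\log\frac1\delta+H^2\log\log\frac{3H}{\Delta}}{\Delta^2}\ \text{ if }V^*<\mu_0,$$

plus a polynomial in $SAH$ that depends on neither $\delta$ nor $\Delta$. The polynomial can be replaced by a polylogarithmic factor in $SAH$. Lower bounds show that every displayed term is necessary when $H\gtrsim\log S$. In particular, the iterated logarithm paid for not knowing $\Delta$ is not multiplied by the size of the MDP, even when every policy has to be ruled out.

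## 1 Introduction

Most of the theory of pure exploration in Reinforcement Learning concerns Best Policy Identification (BPI), where an accuracy is fixed in advance. Li and Cheung [16] introduced Good Policy Identification (GPI), where a target value $\mu_0$ is fixed instead. The accuracy needed is then the distance $\Delta$ between $\mu_0$ and the optimal value, and the agent must discover it while exploring.

Their algorithm BEE-GPI shows that confirming a good policy is much cheaper than ruling out all policies. Their bounds do not determine the cost of either task. The table lists the results in units of $H^2/\Delta^2$, with $L=\log(1/\delta)$.

| | Positive instances | Negative instances |
|---|---|---|
| Upper bound of [16] | $L+H^2SA\log\frac{SAH}{\Delta^2}+H^2S^2A\log(SAH)$ | $H^2SA\,(L+\log\frac H\Delta)+H^2S^2A\,(\log L+\log\log\frac{H^3SA}{\Delta^2})$ |
| Lower bound of [16] | $L/H+SA$ | $SAL/H$ |
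| This paper, upper and lower | $L+SAH+\log\log\frac{3H}\Delta$ | $SAH\,L+\log\log\frac{3H}\Delta$ |

The last row omits the additive polynomial in our upper bounds. Section 4 gives the conditions for the lower bounds.

**Main Contributions.** There are three.

1. We design an algorithm, MLV-GPI, that attains the last row of the table. For every gap, the coefficient of $\log(1/\delta)$ carries no logarithmic factor, and the iterated logarithm is additive.
2. We construct a new exploration oracle. On every MDP, it beats the worst-case BPI rate by any prescribed factor at all but a bounded number of fine dyadic accuracies. That number does not depend on $S$, $A$ or $H$. This property is what makes the iterated logarithm additive.
3. We prove a matching lower bound for each term.

**Notation.** We write $[n]=\{1,\dots,n\}$, $L=\log(1/\delta)$ and $N=SAH+1$. The symbols $\lesssim$, $\gtrsim$, $C$ and $c$ refer to universal positive constants.

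**Problem Formulation.** We use the model of [16]. The rewards $r_h(s,a)\in[0,1]$, $h\in[H]$, are deterministic and known. The transitions $p_h(\cdot|s,a)$ are unknown. The initial distribution is also unknown, and is treated as the transition from a zero-reward pair $(s_0,a_0)$ in round $0$. We write $V^\pi$ for the expected return of a policy $\pi$, and set $V^*=\max_\pi V^\pi$ and $\Delta=|V^*-\mu_0|$. Throughout, $\mu_0\in[0,H]$ and $\delta\in(0,1/8]$.

**Dynamics.** In each episode the agent chooses a deterministic Markov policy, using its past observations and internal randomness, and observes the trajectory. After $\tau$ episodes it stops and outputs a deterministic Markov policy or None.

**Definition 1.** An instance is *positive* if $V^*>\mu_0$ and *negative* if $V^*<\mu_0$. A policy is *qualified* if $V^\pi\ge\mu_0$.

**Definition 2.** An algorithm is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct output with probability at least $1-\delta$. The correct outputs are the qualified policies on a positive instance, and None on a negative one.

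**Objective.** We want a $\delta$-PAC algorithm that does not know $\Delta$ and has the smallest worst-case $\mathbb E[\tau]$ as a function of $S,A,H,\delta,\Delta$.

## 2 Literature Review

For BPI with accuracy $\epsilon$, Domingues et al. [7] prove the lower bound $H^3SA\log(1/\delta)/\epsilon^2$. Zhang et al. [22] match it up to logarithms for every $\epsilon$. Zamir et al. [21] recently removed the logarithms for small $\epsilon$ and $\delta\ge e^{-SAH}$.

One can run such an algorithm at accuracies $2^{-k}H$ and test its outputs. On positive instances, using [21] in Routine 1 below would also give the leading terms of our Theorem 2. On negative instances, the usual union bound assigns tolerance $\delta/k^2$ to phase $k$. This costs $H^3SA\,(L+\log\log\frac{3H}\Delta)/\Delta^2$ even with an optimal BPI algorithm, which exceeds our Theorem 3 by a factor of order $SAH$ as $\Delta\to0$.

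The bandit version of GPI is studied in [6, 17]. The need for an iterated logarithm goes back to Farrell [8]. For best-arm identification, confining it to one additive term is the subject of [4, 5] and was settled in [2, 20]. In an MDP there are exponentially many policies, so bounds that sum over arms do not give our rates. Instance-dependent results for related MDP problems appear in [1], on testing one given policy with a generative model, and in [15], on exact BPI as $\delta\to0$.

We borrow several tools.

- Finding a candidate at low confidence and then verifying it is the design of [16].
- Mirror descent over occupancy measures is due to [23]. The square-root regularizer comes from [3], and is combined with value-function shifts of the losses in [12]. Our shifted importance weights are as in [19].
- Exploration with $1/n$ bonuses follows [18], and using one reaching policy per target follows [11].
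- Our hard instances adapt those of [7].

## 3 Algorithms and Sample Complexity Upper Bounds

In Section 3.1, Proposition 4 and Appendices A, B and D, rewards are divided by $H$. Returns and values then lie in $[0,1]$, the threshold is $\mu=\mu_0/H$, and the gap is $\bar\Delta=\Delta/H$. We put $\mathrm{sub}(\pi)=V^*-V^\pi$.

A *triple* is $e=(h,s,a)$, including $(0,s_0,a_0)$. There are $N$ triples, and an episode visits $H+1\le N$ of them. We write $r_e$ and $p_e$ for the reward and next-state law, and $p_ef=\sum_{s'}p_e(s')f_{h+1}(s')$. Round $H$ leads to a single terminal state of value $0$.

For a randomized Markov policy $\pi$, let $d^\pi_e$ be its probability of visiting $e$. Such a policy is executed by drawing an action independently for every $(h,s)$ before the episode, which gives the same trajectory law. Hats and tildes denote quantities in the empirical models $\hat P$ and $\tilde P$. These models use the uniform law at unvisited triples.

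### 3.1 Algorithm MLV-GPI

Multi-Level Voting for GPI (MLV-GPI) consists of three routines built on a common set of oracles.

**Step 0: Initialization.** Let $C_0\ge1$ be the constant in Proposition 4, and let $c_0>0$ be a small universal constant fixed in Lemma 10. Set

$$\epsilon_k=2^{-k},\qquad k_0=\lceil3\log_2(64N)\rceil,\qquad m_1=(12C_0)^2/\delta,\qquad m_{i+1}=m_i^2 .$$

Every oracle call and every test uses fresh episodes.

**Step 1: Exploration Oracles.** Given $\lambda\le1/(2N)$, write

$$\ell=\log(1/\lambda),\qquad\gamma=300\sqrt N\,\lambda\ell .$$

The first oracle builds a rough model.

> **Explore$(\lambda)$.** Run $n=\lceil N/\lambda^2\rceil$ episodes. Before each one, form the empirical model $\hat P$, the visit counts $n_e$, and $b_e=\min\{2,\,18S\ell/(n_e+1)\}$. Play a deterministic policy attaining $W=\max_\pi\langle\hat d^\pi,b\rangle$. Return the pair $(\hat P,b)$ for which $W$ was smallest.

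The second oracle corrects the rough model by regularized mirror ascent. Let $\mathcal W=\{\hat d^\pi\}$ be the polytope of occupancy measures of $\hat P$. Each $w\in\mathcal W$ equals $\hat d^{\pi_w}$, where $\pi_w(a|h,s)\propto w_{(h,s,a)}$. Let $\hat V$ be the optimal value function of $\hat P$, and let $\hat\sigma_e$ be the standard deviation of $\hat V_{h+1}$ under $\hat p_e$. Define

$$\omega_e=\hat\sigma_e+\frac{8\sqrt N\gamma}{\lambda}\sqrt{b_e}+\frac\kappa N,\qquad F(w)=\frac2{\sqrt N}\sum_e\omega_e\sqrt{w_e+\gamma^2},$$

and $D(w',w)=F(w)+\langle\nabla F(w),w'-w\rangle-F(w')\ge0$.

> **RMA$(\lambda,\kappa)$.**
> 1. Obtain $(\hat P,b)$ from Explore$(\lambda)$. Set $\eta=\kappa\lambda/N$ and $q=\frac{1+\eta\lambda}{1+\eta\lambda/2}$. Let $T$ be the least integer with $q^T\ge1+1/\kappa$, and let $w_1=\arg\max_{\mathcal W}F$.
> 2. For $t=1,\dots,T$, play $\pi_{w_t}$ and observe the states $S_h$. Set
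> $$\hat\theta_{t,e}=\mathbf 1\{e\text{ is visited}\}\,\frac{\hat V_{h+1}(S_{h+1})-\hat p_e\hat V}{w_{t,e}+\gamma^2},$$
> $$w_{t+1}=\arg\max_{w\in\mathcal W}\Big\{\langle w,r+\hat\theta_t\rangle+\lambda F(w)-\tfrac1\eta D(w,w_t)\Big\}.$$
> 3. Draw $t\in[T]$ with probability proportional to $q^t$. Return a deterministic policy drawn from $\pi_{w_{t+1}}$.

Candidates are produced in two ways.

- **Base$(k)$.** For $k>k_0$, call RMA$(\epsilon_k/(300C_0),\,1/64)$. For $k\le k_0$, run the MVP algorithm of [22] for $\lceil C\,4^kN\log^5N\rceil$ episodes, and return the policy of a uniformly chosen episode.
- **Fast$(k,m)$.** Call RMA$(m^2\epsilon_k,\,m^{-3})$.

**Step 2: Verification and Rejection.** Each routine runs in phases $k=1,2,\dots$.

> **Routine 1 (accept a policy).** Obtain $\hat\pi$ from Base$(k)$ and play it $\lceil4^k\log(2k/\delta)\rceil$ times. Output $\hat\pi$ if its mean return is at least $\mu+\epsilon_k$.

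A *vote* obtains a new candidate and plays it a prescribed number of times. The vote is *low* if the mean return is below $\mu-2\epsilon_k$.

> **Routine 2 (reject by voting).**
> - Level $0$ casts $\lceil\log(k_0m_1)\rceil$ votes if $k\le k_0$, and $\lceil4\log m_1\rceil$ votes otherwise. Each uses Base$(k)$ and $3\cdot4^k$ plays.
> - Each level $i\ge1$ with $k\ge k_0+m_i$ casts $32$ votes. Each uses Fast$(k,m_i)$ and $\lceil4^k\log m_i\rceil$ plays.
>
> Output None if, at every level in use, at least half of the votes are low.

> **Routine 3 (reject by a model).**
> 1. Set $\gamma_k=c_0\epsilon_k/N$. Call Explore$(\lambda)$ with the largest dyadic $\lambda\le1/(2N)$ for which $\gamma\le\gamma_k$.
> 2. For each $e$, play a deterministic policy $\pi_e$ maximizing $\hat d_e^\pi$ for $M=\lceil c_0^{-3}4^k(L+N^3(k+\log N))\rceil$ episodes. Let $\tilde P$ and $n_e$ be the empirical model and counts of these $NM$ episodes.
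> 3. With $\tilde\rho_e=\max_\pi\tilde d_e^\pi$ and $B=NS\log(NM+1)+\log(6k^2/\delta)$, compute
> $$Z=\max\Big\{\sum_e\tilde\rho_ez_e:\ 0\le z_e\le2,\ \sum_en_ez_e\le B\Big\}.$$
> 4. Output None if $\tilde V^*+\sqrt{10Z}<\mu$.

**Step 3: Scheduling.** MLV-GPI gives episodes to the three routines in turn and returns the first output produced.

### 3.2 Performance Guarantee of MLV-GPI

Define

$$\mathcal T^{\rm pos}=\frac{H^2}{\Delta^2}\Big(SAH+\log\frac1\delta+\log\log\frac{3H}\Delta\Big),\qquad\mathcal T^{\rm neg}=\frac{H^2}{\Delta^2}\Big(SAH\log\frac1\delta+\log\log\frac{3H}\Delta\Big).$$

**Theorem 1.** MLV-GPI is $\delta$-PAC.

**Theorem 2.** On every positive instance, $\mathbb E[\tau]\lesssim\min\{\mathcal T^{\rm pos}+N^8,\ \mathcal T^{\rm pos}\log^5N\}$.

**Theorem 3.** On every negative instance, $\mathbb E[\tau]\lesssim\min\{\mathcal T^{\rm neg}+N^{11},\ \mathcal T^{\rm neg}\log^6N\}$.

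The additive terms are negligible once either $\delta$ or $\Delta$ is small enough. The proofs show that they can be dropped for every $\delta$ when $\Delta\le H/(N\log N)^3$. We have not optimized the exponents. For large gaps and very short horizons, the bounds of [16] can be smaller by a polylogarithmic factor. Interleaving the two algorithms at tolerance $\delta/2$ gives the better of the two bounds.

The main new ingredient is the following guarantee.

**Proposition 4.** There is a universal constant $C_0\ge1$ with the following property. Every MDP has a nondecreasing function $\phi:(0,\infty)\to[0,2]$ such that, for all $0<\kappa\le1/64$ and $0<\lambda\le(\kappa/N)^3$, the output $\hat\pi$ of RMA$(\lambda,\kappa)$ satisfies

$$\mathbb E\,\mathrm{sub}(\hat\pi)\le C_0\,\lambda\,\big(\phi(2\lambda)-\phi(\lambda)+\kappa\big).$$

The call uses at most $CN\log(1/\kappa)/(\kappa\lambda^2)$ episodes.

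**Sketch Proof of Theorems 1–3.** Full proofs are in Appendix B.

*Correctness.* The difficulty is in Routine 2. For $k>k_0$, its level $0$ runs at a confidence that does not improve with $k$, so a union bound over all phases would diverge.

The increments $\phi(2\lambda)-\phi(\lambda)$ sum to at most $2$ over dyadic scales. Hence Fast$(k,m)$ is $\epsilon_k$-optimal with probability $1-O(1/m)$ in all but $O(m^3)$ phases $k>k_0$. Level $i$ therefore only needs to protect the phases in which level $i+1$ is unreliable, and the resulting error probabilities are summable. The agent does not need to know which phases these are.

*Sample complexity.* Fast$(k,m)$ costs only $O(4^kN\log m/m)$ episodes. So all levels $i\ge1$ together cost $O(4^k(N+\log k))$, while level $0$ costs $O(4^kNL)$ for $k>k_0$. Routine 3 gives the right coefficient of $L$ when the gap is large.

## 4 Sample Complexity Lower Bounds for $\delta$-PAC Algorithms

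In this section assume

$$S\ge4,\qquad A\ge2,\qquad H\ge\max\{8,\,2\log_2S\},\qquad H/4\le\mu_0\le3H/4 .$$

Fix any $\delta$-PAC algorithm. Let $\Lambda^{\rm pos}(\Delta)$ and $\Lambda^{\rm neg}(\Delta)$ be the suprema of $\mathbb E[\tau]$ over positive and negative instances with gap $\Delta$.

The hard instances, defined in Appendix C.1, let the agent choose a waiting time, a leaf of a tree and a final action. One coin flip then decides the remaining rewards. This gives $\Omega(SAH)$ arms whose returns have variance of order $H^2$.

### 4.1 Positive Instances

**Theorem 5.** For $0<\Delta\le H/32$, we have $\Lambda^{\rm pos}(\Delta)\gtrsim\big(H^3SA+H^2\log\frac1\delta\big)/\Delta^2$.

### 4.2 Negative Instances

**Theorem 6.** For $0<\Delta\le H/32$, we have $\Lambda^{\rm neg}(\Delta)\gtrsim H^3SA\log\frac1\delta\,/\Delta^2$.

### 4.3 The Cost of an Unknown Gap

**Theorem 7.** For every $K\ge5$, all but $C\sqrt K$ of the integers $k\in[5,K]$ satisfy

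$$\min\{\Lambda^{\rm pos}(2^{-k}H),\ \Lambda^{\rm neg}(2^{-k}H)\}\gtrsim4^k\log k .$$

Together, these theorems give $\Lambda^{\rm pos}\gtrsim\mathcal T^{\rm pos}$ and $\Lambda^{\rm neg}\gtrsim\mathcal T^{\rm neg}$ on a set of dyadic gaps of density one.

## 5 Conclusion

Under the conditions of Section 4, we have determined the minimax sample complexity of GPI up to a universal constant when the gap or the error tolerance is small. When neither is small, a factor of at most $\log^6N$ remains between our bounds. Removing that factor is open. Our lower bounds also do not cover horizons shorter than $\log S$, or thresholds close to $0$ or $H$.

## References

1. K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. arXiv:2505.15342, 2025.
2. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
3. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
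4. L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
5. L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.
6. R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
7. O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
8. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
9. D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
10. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
11. C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
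12. T. Jin, L. Huang, H. Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. NeurIPS, 2021.
13. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
14. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
15. C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.
16. Z. Li, W. C. Cheung. Pure exploration for a good policy in reinforcement learning with bandit feedback. arXiv:2605.23182, 2026.
17. Z. Li, W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
18. P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
19. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
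20. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
21. G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
22. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, revised 2025.
23. A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

## Appendix A. Notation

For laws $p,p'$ on a finite set, let $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Put $\zeta_e=\mathrm{Hel}(p_e,\hat p_e)$. Let $\mathrm{Hel}(\pi)$ be the distance between the trajectory laws of $\pi$ in the true model $P$ and in $\hat P$.

Let $\sigma_e$ be the standard deviation of the true optimal value function $V^*_{h+1}$ under $p_e$. Define

$$R(\pi)=\frac2{\sqrt N}\sum_e\sigma_e\sqrt{d_e^\pi},\qquad\phi(\lambda)=\max_\pi\Big\{R(\pi)-\frac{\mathrm{sub}(\pi)}\lambda\Big\},\tag{1}$$

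where the maximum is over the compact set of randomized Markov policies. Lemma 14 and Cauchy–Schwarz give $0\le R\le2$. Hence $\phi$ is nondecreasing with values in $[0,2]$. It depends only on the true MDP.

## Appendix B. Performance Guarantee of MLV-GPI

### B.1 Proof of Main Theorems

Let $k^*=\lceil\log_2(3/\bar\Delta)\rceil$. Lemmas 8–10 establish three facts about each routine when it is run alone.

**(a)** It gives an incorrect output with probability at most $\delta/3$.

**(b)** Each phase $k\ge k^*$ gives an output with probability at least $0.96$, independently of earlier phases. This holds for Routine 1 on positive instances, and for Routines 2 and 3 on negative instances.

**(c)** The first $k$ phases of Routine $j$ use at most $C\Gamma^{(j)}_k$ episodes, where

$$\begin{aligned}\Gamma_k^{(1)}&=4^k(N+L+\log k)+4^{\min(k,k_0)}N\log^5N,\\ \Gamma_k^{(2)}&=4^k(NL+\log k)+4^{\min(k,k_0)}NL\log^6N,\\ \Gamma_k^{(3)}&=4^k\big(NL+N^4(k+\log N)^2\big).\end{aligned}$$

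Each sequence satisfies $\Gamma_{k+1}\le20\,\Gamma_k$. For any routine to which (b) applies, it follows that

$$\mathbb E[\tau]\le3C\sum_{j\ge0}0.04^j\,\Gamma_{k^*+j}\lesssim\Gamma_{k^*}.$$

In particular $\tau<\infty$ almost surely. With (a), this proves Theorem 1.

We have $4^{k^*}\le36/\bar\Delta^2$, $4^{k_0}\lesssim N^6$ and $\log k^*\lesssim1+\log\log(3/\bar\Delta)$. On a positive instance, Routine 1 therefore gives

$$\mathbb E[\tau]\lesssim\mathcal T^{\rm pos}+N\log^5N\,\min\{\bar\Delta^{-2},N^6\},$$

which implies Theorem 2.

On a negative instance, Routine 2 gives

$$\mathbb E[\tau]\lesssim\mathcal T^{\rm neg}+NL\log^6N\,\min\{\bar\Delta^{-2},N^6\}.$$

This is always $\lesssim\mathcal T^{\rm neg}\log^6N$, and it is $\lesssim\mathcal T^{\rm neg}$ if $\bar\Delta^{-2}\ge N^6\log^6N$. In the remaining case $k^*\lesssim\log N$, and Routine 3 gives $\mathbb E[\tau]\lesssim\mathcal T^{\rm neg}+N^{10}\log^8N$. This proves Theorem 3. ∎

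### B.2 Auxiliary Lemmas

We use Theorem 1 of [22]. It states that for every $K\ge1$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$, the regret of MVP over $K$ episodes is

$$\lesssim\sqrt{SAH^3K\log^5(SAHK/\delta')}$$

in unnormalized units. Taking $\delta'=1/K$, the policy of a uniformly chosen episode has normalized expected suboptimality $\lesssim\sqrt{N\log^5(NK)/K}$.

For $k\le k_0$ we have $4^k\lesssim N^6$. A sufficiently large constant in Base$(k)$ therefore makes this expectation at most $\epsilon_k/100$. For $k>k_0$, Proposition 4 gives the same bound at cost $O(4^kN)$. By Markov's inequality, for every $k$,

$$\Pr\big(\mathrm{sub}(\mathrm{Base}(k))>\epsilon_k\big)\le1/100.\tag{2}$$

We also use Hoeffding's inequality: the mean of $n$ returns deviates from its expectation by at least $\epsilon_k$ in a given direction with probability at most $e^{-2n\epsilon_k^2}$.

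**Lemma 8.** Routine 1 satisfies (a)–(c).

*Proof.* An unqualified policy is accepted in phase $k$ with probability at most $(\delta/2k)^2$. These probabilities sum to less than $\delta/3$.

On a positive instance with $k\ge k^*$, an $\epsilon_k$-optimal policy has value at least $\mu+2\epsilon_k$. By (2), the phase gives no output with probability at most $0.01+(\delta/2k)^2\le0.04$. Summing the phase lengths gives (c). ∎

**Lemma 9.** Routine 2 satisfies (a)–(c).

*Proof.* If level $i\ge1$ is in use, then $\epsilon_k\le2^{-m_i}N^{-3}\le m_i^{-11}N^{-3}$, since $m_i\ge1152$. So Proposition 4 applies to Fast$(k,m_i)$.

*(a)* Only positive instances matter. On these, a low vote requires either $\mathrm{sub}(\hat\pi)>\epsilon_k$ or a downward deviation of at least $\epsilon_k$. If each of $J$ independent votes is low with probability at most $p$, then at least half are low with probability at most $2^Jp^{J/2}=(4p)^{J/2}$. In that case we say that the level *passes*.

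At level $0$, (2) gives $p\le0.01+e^{-6}\le1/80$, so $(4p)^{J/2}\le e^{-J}$. Level $0$ therefore passes with probability at most $1/(k_0m_1)$ for $k\le k_0$, and at most $m_1^{-4}$ for $k>k_0$.

For $i\ge1$, call a phase $k>k_0$ *$i$-regular* if

$$k\ge k_0+m_i\quad\text{and}\quad\phi(2m_i^2\epsilon_k)-\phi(m_i^2\epsilon_k)\le m_i^{-3}.$$

These increments are nonnegative and telescope over $k$ to at most $2$. Hence at most $m_i+2m_i^3\le3m_i^3$ phases $k>k_0$ fail to be $i$-regular.

In an $i$-regular phase, Proposition 4 gives $\mathbb E\,\mathrm{sub}(\mathrm{Fast}(k,m_i))\le2C_0\epsilon_k/m_i$. Thus $p\le2C_0/m_i+m_i^{-2}$, and $4p\le12C_0/m_i\le m_i^{-1/2}$. Level $i$ passes with probability at most $m_i^{-8}$.

For $k>k_0$, let $i(k)$ be the largest $i$ such that $k$ is $i$-regular, or $0$ if there is none. This number is finite and deterministic. Phase $k$ is not $(i(k)+1)$-regular, so at most $3m_{i+1}^3$ phases have $i(k)=i$. An output in phase $k$ requires level $i(k)$ to pass. Therefore

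$$\Pr(\text{None})\le\frac{k_0}{k_0m_1}+\frac{3m_1^3}{m_1^4}+\sum_{i\ge1}\frac{3m_i^6}{m_i^8}\le\frac{10}{m_1}\le\frac\delta3 .$$

*(b)* On a negative instance with $k\ge k^*$, every policy has value at most $\mu-3\epsilon_k$. A vote fails to be low with probability at most $e^{-6}$ at level $0$, and at most $m_i^{-2}$ at level $i$. By Markov's inequality, some level fails to pass with probability at most $2e^{-6}+2\sum_im_i^{-2}<0.01$.

*(c)* A phase $k\le k_0$ costs $\lesssim4^k(L+\log k_0)N\log^5N\lesssim4^kNL\log^6N$. A phase $k>k_0$ costs

$$\lesssim4^k\Big(NL+\sum_{i:\,m_i\le k}\Big(\frac{N\log m_i}{m_i}+\log m_i\Big)\Big)\lesssim4^k(NL+\log k),$$

because $\log m_i$ doubles with $i$. Summing over phases gives (c). ∎

**Lemma 10.** For a sufficiently small universal $c_0$, Routine 3 satisfies (a)–(c).

*Proof.* Let $X=\sum_en_e\mathrm{KL}(\tilde p_e,p_e)$ and $z_e=\mathrm{Hel}(\tilde p_e,p_e)^2$. Then $z_e\le2$ and $\sum_en_ez_e\le X$.

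*(a)* By Lemma 16, $X\le B$ except with probability $\delta/(6k^2)$. On this event $z$ is feasible in the definition of $Z$. Lemma 15 then gives $V^*\le\tilde V^*+\sqrt{10Z}$, so an output of None is correct. Finally, $\sum_k\delta/(6k^2)<\delta/3$.

*(b)* In this part, hidden constants do not depend on $c_0$. Put $\rho_e=\max_\pi d_e^\pi$. The event of Lemma 11 has probability at least $0.99$. On it, $\sqrt{d_e^{\pi_e}}\ge\sqrt{\rho_e}-2\gamma_k$, so $d_e^{\pi_e}\ge\rho_e/4$ whenever $\rho_e\ge16\gamma_k^2$.

By the multiplicative Chernoff bound, all such $e$ satisfy $n_e\ge M\rho_e/8$, except with probability $Ne^{-M\gamma_k^2/2}$. This probability is at most $0.01$ for small $c_0$, because $M\gamma_k^2\ge N(k+\log N)/c_0$. On these events,

$$\rho_e\le8n_e/M+16\gamma_k^2\quad\text{for all }e.$$

By Lemma 16, we also have $X\le B_0:=NS\log(NM+1)+5$, except with probability $e^{-5}$. Lemma 15 then bounds the squared Hellinger distance between the trajectory laws in $P$ and $\tilde P$, for every policy, by

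$$10\sum_e\rho_ez_e\le y:=80B_0/M+320N\gamma_k^2.$$

Hence $\tilde V^*\le V^*+\sqrt y$ and $\tilde\rho_e\le2\rho_e+2y$. It follows that

$$Z\le16B/M+64N\gamma_k^2+4Ny.$$

Using $S\le N$ and $N^3\log L\le L+3N^3\log N$, we get

$$B+NB_0\lesssim\big(L+N^3(k+\log N)\big)\log(1/c_0).$$

Consequently $Z+y\lesssim c_0^2\epsilon_k^2$. For small $c_0$, with probability at least $0.96$,

$$\tilde V^*+\sqrt{10Z}\le V^*+\epsilon_k<\mu.$$

*(c)* The chosen $\lambda$ satisfies $1/\lambda\lesssim2^kN^{3/2}(k+\log N)$. The phase uses $\lceil N/\lambda^2\rceil+NM\lesssim\Gamma_k^{(3)}$ episodes, and these bounds sum geometrically. ∎

### B.3 Performance Guarantee of the Exploration Oracles

**Lemma 11.** Let $\lambda\le1/(2N)$. With probability at least $1-2\lambda^2$, the output of Explore$(\lambda)$ satisfies, for all $e$ and $\pi$,

$$\zeta_e^2\le b_e,\qquad\langle\hat d^\pi,b\rangle\le\gamma^2/10,\qquad\mathrm{Hel}(\pi)\le\gamma.\tag{3}$$

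In particular, $\big|\sqrt{d_e^\pi}-\sqrt{\hat d_e^\pi}\big|\le\gamma$ and $|V^\pi-\hat V^\pi|\le\gamma$.

*Proof.* We have $\ell\ge1$, $N\le1/\lambda$ and $n+1\le\lambda^{-3}$. Draw in advance an i.i.d. list of successors for each triple. By Lemma 16, the empirical law of the first $j$ successors has KL divergence at most $9S\ell/j$ from $p_e$, for all $e$ and all $j\le n$, except with probability

$$Nn(n+1)^S\lambda^{9S}\le\lambda^2.$$

On this event, $\zeta_e^2\le b_e$ before every episode.

Let $f_t\in[0,4H]$ be the sum of the current $b_e$ along the trajectory of episode $t$. Let $\bar f_t$ be its conditional mean given the past. Its mean in the current empirical model is $W_t$. Lemma 15 gives

$$\sqrt{W_t}\le\sqrt{\bar f_t}+\sqrt{4H}\sqrt{10\bar f_t},\qquad\text{so}\qquad W_t\le54H\bar f_t.$$

Summing over the visits to each triple gives $\sum_tf_t\le18S\ell N(1+\log n)\le72SN\ell^2$.

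Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_t(\bar f_t-2f_t)/(8H)\big)$ has mean at most $1$. So, except with probability $\lambda^2$,

$$\sum_t\bar f_t\le2\sum_tf_t+16H\ell\le160SN\ell^2.$$

Therefore $\min_tW_t\le8640\,HS\lambda^2\ell^2\le\gamma^2/10$. The remaining claims follow from Lemma 15. ∎

For the rest of this section, let $\kappa\le1/64$ and $\lambda\le(\kappa/N)^3$. Fix an output $(\hat P,b)$ satisfying (3). Then $\lambda\le2^{-21}$ and $\gamma\le300\lambda^{5/6}\ell\le1$. Using $\ell\lesssim\lambda^{-1/18}$ and $\lambda^{1/3}\le\kappa/N$, we also obtain

$$N\gamma^2\lesssim\kappa^2\lambda,\qquad\sqrt N\gamma^{3/2}\lesssim\kappa\lambda,\qquad N^{3/2}\gamma\lesssim\kappa^2.\tag{4}$$

Define

$$\theta_e=(p_e-\hat p_e)\hat V,\qquad\Phi(w)=\langle w,r+\theta\rangle+\lambda F(w).$$

Lemma 15 gives $|\theta_e|\le\min\{1,\sqrt{b_e}\}$. The next lemma compares $\Phi$ with the objective in (1).

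**Lemma 12.** For every $\pi$, with $w=\hat d^\pi$,

$$|\langle w,r+\theta\rangle-V^\pi|\le\kappa\,\mathrm{sub}(\pi)+C\kappa\lambda,\qquad|F(w)-R(\pi)|\le C\kappa.$$

In particular, $0\le F\le C$ on $\mathcal W$.

*Proof.* Write $d=d^\pi$ and $g_e=\hat V_h(s)-r_e-\hat p_e\hat V\in[0,1]$. Telescoping $\hat V$ along a trajectory in each model gives

$$V^\pi=\hat V^*-\langle d,g\rangle+\langle d,\theta\rangle,\qquad\langle w,r\rangle=\hat V^*-\langle w,g\rangle.$$

The first error is therefore at most $|\langle d-w,\theta\rangle|+|\langle d-w,g\rangle|$.

Since $|d_e-w_e|\le2\gamma\sqrt{w_e}+\gamma^2$, Cauchy–Schwarz and (3) give

$$|\langle d-w,\theta\rangle|\le2\gamma\sum_e\sqrt{w_eb_e}+N\gamma^2\le3N\gamma^2.$$

The sum of $g$ along a trajectory lies in $[0,N]$, and $\langle w,g\rangle=\hat V^*-\hat V^\pi\le\mathrm{sub}(\pi)+2\gamma$. By Lemma 15,

$$|\langle d-w,g\rangle|\le2\sqrt N\gamma\sqrt{\mathrm{sub}(\pi)+2\gamma}+N\gamma^2\le\kappa\,\mathrm{sub}(\pi)+\frac{2N\gamma^2}\kappa+3\sqrt N\gamma^{3/2}.$$

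The first claim now follows from (4).

For the second claim, consider the three summands of $\omega_e$. The summand $\kappa/N$ contributes at most $3\kappa$ to $F(w)$. The summand containing $b_e$ contributes at most

$$\frac{16\gamma}\lambda\sum_e\sqrt{b_e}\,(\sqrt{w_e}+\gamma)\lesssim\frac{N\gamma^2}\lambda\lesssim\kappa.$$

For the summand $\hat\sigma_e$, use

$$\big|\hat\sigma_e\sqrt{w_e+\gamma^2}-\sigma_e\sqrt{d_e}\big|\le2\gamma+|\hat\sigma_e-\sigma_e|\sqrt{w_e}.$$

Its contribution thus differs from $R(\pi)$ by at most

$$4\sqrt N\gamma+2\Big(\sum_ew_e(\hat\sigma_e-\sigma_e)^2\Big)^{1/2}.\tag{5}$$

Let $U$ be the optimal value function of $\hat P$ for the rewards $\zeta_e$. Backward induction gives $|\hat V_h-V_h^*|\le U_h$ pointwise. As $|\hat V_h-V_h^*|\le1$, Lemma 15 and the triangle inequality for standard deviations give

$$(\hat\sigma_e-\sigma_e)^2\le2\zeta_e^2+2\hat p_e\big[(\hat V-V^*)^2\big]\le2b_e+2\hat p_eU.$$

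The rewards $\zeta_e$ are nonnegative. So in $\hat P$, under any policy, the mean of $U_{h+1}(S_{h+1})$ is at most

$$U_0(s_0)=\max_{w'\in\mathcal W}\langle w',\zeta\rangle\le\sqrt N\gamma.$$

Summing over rounds gives $\sum_ew_e(\hat\sigma_e-\sigma_e)^2\le2\gamma^2+2N^{3/2}\gamma\lesssim\kappa^2$. By (4), the quantity (5) is $O(\kappa)$. ∎

**Lemma 13.** Let $u$ maximize $\Phi$ on $\mathcal W$, and let $\bar w$ be the iterate selected by RMA. Then $\mathbb E[\Phi(u)-\Phi(\bar w)]\lesssim\kappa\lambda$.

*Proof.* Fix $t$. Write $\xi=\hat\theta_t-\theta$, $d=d^{\pi_{w_t}}$ and $x_e=\sqrt{w_{t,e}+\gamma^2}\in[\gamma,\sqrt2]$. Let $\mathbb E_t$ denote expectation given the past. For $w\in\mathcal W$ and $y_e=\sqrt{w_e+\gamma^2}$, direct calculation gives

$$D(w,w_t)=\frac1{\sqrt N}\sum_e\frac{\omega_e(y_e-x_e)^2}{x_e},\qquad w_e-w_{t,e}=(y_e-x_e)^2+2x_e(y_e-x_e).\tag{6}$$

The objective defining $w_{t+1}$ is an affine function plus $(\lambda+1/\eta)F$. Its first-order optimality condition gives

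$$\begin{aligned}\Phi(u)-\Phi(w_{t+1})\le{}&\Big[\langle w_{t+1}-w_t,\xi\rangle-\tfrac1\eta D(w_{t+1},w_t)\Big]+\langle w_t-u,\xi\rangle\\&+\tfrac1\eta D(u,w_t)-\big(\tfrac1\eta+\lambda\big)D(u,w_{t+1}).\end{aligned}\tag{7}$$

*The bracket.* We have $|\xi_e|\le3/x_e^2$ and $\omega_ex_e\ge\kappa\gamma/N\ge6\eta\sqrt N$. Hence $|\xi_e|\le\omega_e/(2\eta\sqrt Nx_e)$. By (6) with $w=w_{t+1}$, the bracket is at most

$$\sum_e\Big(2x_e(y_e-x_e)\xi_e-\frac{\omega_e(y_e-x_e)^2}{2\eta\sqrt Nx_e}\Big)\le2\eta\sqrt N\sum_e\frac{x_e^3\xi_e^2}{\omega_e}.$$

By Lemma 15, the second moment of $\hat V_{h+1}-\hat p_e\hat V$ under $p_e$ is at most $(\hat\sigma_e+\zeta_e)^2\le\omega_e^2$. Also $d_e\le2x_e^2$ and $\theta_e^2\le\omega_e^2$. Therefore $\mathbb E_t\xi_e^2\le8\omega_e^2/x_e^2$. The conditional mean of the bracket is at most

$$16\eta\sqrt N\sum_e\omega_ex_e=8\eta NF(w_t)\lesssim\kappa\lambda.$$

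*The bias.* We have $\mathbb E_t\xi_e=\theta_e(d_e-x_e^2)/x_e^2$ and $|d_e-x_e^2|\le4\gamma x_e$. Apply (6) with $w=u$, and use $|y_e-x_e|\le\sqrt{u_e}+\sqrt{w_{t,e}}$. This gives

$$\begin{aligned}\mathbb E_t\langle w_t-u,\xi\rangle&\le4\gamma\sum_e\sqrt{b_e}\,\frac{(y_e-x_e)^2}{x_e}+8\gamma\sum_e\sqrt{b_e}\,\big(\sqrt{u_e}+\sqrt{w_{t,e}}\big)\\&\le\frac\lambda2D(u,w_t)+16\sqrt N\gamma^2.\end{aligned}$$

The last step uses $4\gamma\sqrt{b_e}\le\lambda\omega_e/(2\sqrt N)$ and (3).

*Summation.* Put $D_t=\mathbb ED(u,w_t)$. By (7) and (4),

$$\mathbb E[\Phi(u)-\Phi(w_{t+1})]\le\Big(\frac1\eta+\frac\lambda2\Big)(D_t-qD_{t+1})+C\kappa\lambda.$$

Average over $t\in[T]$ with weights proportional to $q^{t-1}$. The right side telescopes, and $(1/\eta+\lambda/2)(q-1)=\lambda/2$. Hence

$$\mathbb E[\Phi(u)-\Phi(\bar w)]\le\frac{\lambda D_1}{2(q^T-1)}+C\kappa\lambda.$$

Since $w_1$ maximizes $F$, we have $D_1\le F(w_1)-F(u)\le C$. Finally, $q^T-1\ge1/\kappa$. ∎

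**Proof of Proposition 4.** Since $q-1\ge\kappa\lambda^2/(3N)$, the episode count $n+T$ is as claimed. Take $\phi$ from (1), and suppose that (3) holds.

Let $\pi_\lambda$ attain $\phi(\lambda)$. Since $\phi\ge0$ and $R\le2$, we have $\mathrm{sub}(\pi_\lambda)\le2\lambda$. Lemma 12 gives

$$\Phi(u)\ge\Phi(\hat d^{\pi_\lambda})\ge V^*+\lambda\phi(\lambda)-C\kappa\lambda.$$

For every $\pi$, the definition of $\phi(2\lambda)$ gives $\lambda R(\pi)-\mathrm{sub}(\pi)/2\le\lambda\phi(2\lambda)$. So Lemma 12 also gives

$$\Phi(\hat d^\pi)\le V^*+\lambda\phi(2\lambda)-(\tfrac12-\kappa)\,\mathrm{sub}(\pi)+C\kappa\lambda.$$

Combining the two inequalities with $\pi=\pi_{\bar w}$,

$$(\tfrac12-\kappa)\,\mathrm{sub}(\pi_{\bar w})\le\lambda\big(\phi(2\lambda)-\phi(\lambda)\big)+\Phi(u)-\Phi(\bar w)+C\kappa\lambda.$$

Take expectations and apply Lemma 13. Drawing a deterministic policy from $\pi_{\bar w}$ preserves the expected value. The event that (3) fails contributes at most $2\lambda^2\le\kappa\lambda$. ∎

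## Appendix C. Proof of Lower Bounds

Rewards are unnormalized in this appendix. We keep the notation $\mu=\mu_0/H\in[1/4,3/4]$.

### C.1 Full Definition of Instances

Let $\bar H=\lfloor H/4\rfloor$ and $d=\lfloor\log_2(S-2)\rfloor-1$. The states are a waiting state, a complete binary tree of depth $d$, and absorbing states $s_{\rm good}$ and $s_{\rm bad}$. This uses at most $S$ states, and any others are unreachable. The reward is $1$ in $s_{\rm good}$, $0$ in $s_{\rm bad}$, and $\mu$ elsewhere.

An episode starts in the waiting state. Before round $\bar H$, action $1$ stays there and every other action leads to the root. In round $\bar H$, every action leads to the root. At an internal node, action $1$ goes left and every other action goes right.

An *arm* is a reachable triple $u=(h,\text{leaf},a)$. The set $\mathcal U$ of arms has size

$$|\mathcal U|=\bar H2^dA\ge\max\{4,\,SAH/64\},$$

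and every arm has $h\le\bar H+d+1\le3H/4$.

For $x\in[-H/32,H/32]^{\mathcal U}$, define the instance $\nu(x)$ as follows. Arm $u$ leads to $s_{\rm good}$ with probability $\mu+x_u/(H-h)\in[1/8,7/8]$, and to $s_{\rm bad}$ otherwise. Transitions at unreachable triples are fixed arbitrarily. Each deterministic policy selects exactly one arm $u$, and its value is $\mu_0+x_u$.

We use the change-of-measure inequality [13, Lemma 1]. It bounds the Bernoulli divergence $\mathrm{kl}$ between the probabilities of a stopped event by the sum, over arms, of expected play counts times the arms' KL divergences. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, it gives

$$\mathrm{kl}\big(\Pr\nolimits_x(E),\Pr\nolimits_{x'}(E)\big)\le\frac{160}{H^2}\sum_u\mathbb E_x[n_u]\,(x_u-x_u')^2.\tag{8}$$

Here $n_u$ counts the plays of $u$ up to a bounded stopping time, and $E$ is determined by that time. By truncation, (8) also holds at $\tau$ for events contained in $\{\tau<\infty\}$. We also use $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}\ge L/2$.

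Let $x^-=-\Delta\mathbf 1$. Let $x^u$ equal $x^-$ except that its $u$-th coordinate is $+\Delta$. Then $\nu(x^-)$ is negative and each $\nu(x^u)$ is positive, all with gap $\Delta$.

### C.2 Proof for Positive Instances

**Proof of Theorem 5.** Apply (8) with $x=\Delta\mathbf 1$, $x'=x^-$ and the event that a policy is output. This gives $\Lambda^{\rm pos}(\Delta)\ge H^2L/(1280\Delta^2)$.

Next let $T=\max_u\mathbb E_{x^u}[\tau]$, which we may assume finite. Let $E_u$ be the event that $\tau\le4T$ and the output selects $u$. These events are disjoint, and $\Pr_{x^u}(E_u)\ge3/4-\delta\ge1/2$.

Apply (8) at time $\min\{\tau,\lfloor4T\rfloor\}$, together with Pinsker's inequality:

$$\Pr\nolimits_{x^u}(E_u)\le\Pr\nolimits_{x^-}(E_u)+\sqrt{320\,\Delta^2\,\mathbb E_{x^-}[n_u]/H^2}.$$

Averaging over $u$ and using $\sum_un_u\le4T$ gives

$$\frac12\le\frac14+\sqrt{\frac{1280\,\Delta^2T}{H^2|\mathcal U|}}.$$

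Hence $T\gtrsim H^3SA/\Delta^2$. The larger of the two lower bounds is at least half their sum. ∎

### C.3 Proof for Negative Instances

**Proof of Theorem 6.** Apply (8) with $x=x^-$, $x'=x^u$ and the event that None is output. This gives $\mathbb E_{x^-}[n_u]\ge H^2L/(1280\Delta^2)$ for every $u$. Each episode plays exactly one arm, so summing over $u$ proves the theorem. ∎

### C.4 Proof for an Unknown Gap

**Proof of Theorem 7.** The argument follows the approach of [4, 8]. Fix a sign, and let $\Pr_k$ refer to $\nu(\pm2^{-k}H\mathbf 1)$ with that sign. Let $\Pr_0$ refer to $\nu(0)$.

Put $t_k=4^k/5120$. By (8) and Pinsker's inequality, the probability of any event determined by time $\lfloor t_k\rfloor$ differs by at most $1/4$ between the two signs. No output is correct for both signs. Hence $\Pr_k(\tau\le t_k)\le2\delta+1/4\le1/2$.

Call $k\in[5,K]$ *fast* if $\mathbb E_k[\tau]\le4^k\log K/2560$. For a fast $k$, Markov's inequality shows that the event

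$$E_k=\{t_k<\tau\le8t_k\log K\}$$

has $\Pr_k(E_k)\ge1/4$. Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, inequality (8) gives

$$\frac14\log\frac1{\Pr_0(E_k)}\le\log2+\frac{\log K}{16},\qquad\text{so}\qquad\Pr\nolimits_0(E_k)\ge\frac{K^{-1/4}}{16}.$$

Any value of $\tau$ belongs to at most $1+\log_4(8\log K)$ of the events $E_k$. The number of fast $k$ is therefore at most

$$16K^{1/4}\big(1+\log_4(8\log K)\big)\lesssim\sqrt K.$$

Applying this to both signs completes the proof. ∎

## Appendix D. Technical Inequalities

The results here are known, and we include short proofs. Lemma 15(ii) is a form of Hellinger subadditivity ([10]; [9, Lemma D.2]). Lemma 16 is the method of types [14].

**Lemma 14.** Every policy satisfies $\sum_ed_e^\pi\sigma_e^2\le1$.

*Proof.* Let $Y_h\in[0,1]$ be the reward collected before round $h$ plus $V_h^*(S_h)$. Given the history up to the triple $e$ of round $h$, the variable $Y_{h+1}$ has variance $\sigma_e^2$ and mean at most $Y_h$. The conditional mean of $(1-Y_{h+1})^2$ is therefore at least $\sigma_e^2+(1-Y_h)^2$. Take expectations and sum over $h=0,\dots,H$. ∎

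**Lemma 15.**

(i) Let $p,p'$ be laws on a finite set, let $\zeta=\mathrm{Hel}(p,p')$, and let $0\le f\le a$. Then $\zeta^2\le\min\{2,\mathrm{KL}(p,p')\}$, and

$$|\sqrt{pf}-\sqrt{p'f}|\le\sqrt a\,\zeta,\qquad|pf-p'f|\le a\zeta,\qquad|\mathrm{sd}_p(f)-\mathrm{sd}_{p'}(f)|\le a\zeta.$$

(ii) For two models $P,P'$, the squared Hellinger distance between the trajectory laws of $\pi$ is at most $10\sum_ed_e^\pi\,\mathrm{Hel}(p_e,p_e')^2$. The occupancy $d^\pi$ may be taken in either model.

*Proof.* (i) Jensen's inequality gives $\mathrm{KL}(p,p')\ge-2\log(1-\zeta^2/2)\ge\zeta^2$. The first and third displayed bounds follow from the triangle inequality, since

$$\sqrt{pf}=\|\sqrt p\sqrt f\|_2,\qquad\mathrm{sd}_p(f)=\min_{c\in[0,a]}\|\sqrt p\,(f-c)\|_2.$$

The second holds because the total variation distance is at most $\zeta$.

(ii) For a trajectory prefix $z$ with probabilities $P(z)$ and $P'(z)$, put $\psi(z)=(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Replacing $z$ by its extensions by one action leaves the total of $\psi$ unchanged. Replacing a prefix that ends in the triple $e$ by its extensions by one transition increases the total by $\sqrt{P(z)P'(z)}\,\mathrm{Hel}(p_e,p_e')^2$.

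Expand the tree of prefixes from the root, but stop at any prefix with $P'(z)>4P(z)$. The total of $\psi$ over the resulting leaves is at most $2\sum_ed_e^\pi\,\mathrm{Hel}(p_e,p_e')^2$, with $d^\pi$ taken in $P$. The complete trajectories below a stopped prefix $z$ contribute at most $P(z)+P'(z)\le5\psi(z)$ to the squared distance. This proves the bound. The version with $P'$ follows by symmetry. ∎

**Lemma 16.**

(i) If $\hat p$ is the empirical law of $j$ i.i.d. draws from a law $p$ on at most $S$ points, then $\Pr(j\,\mathrm{KL}(\hat p,p)>x)\le(j+1)^Se^{-x}$.

(ii) If $\tilde P$ is the empirical model of $n$ episodes played with policies fixed in advance, then

$$\Pr\Big(\sum_en_e\,\mathrm{KL}(\tilde p_e,p_e)>x\Big)\le(n+1)^{NS}e^{-x}.$$

*Proof.* In each case, the exponential of the statistic is the likelihood ratio of the data under the empirical model against the true one. The empirical model takes at most $(j+1)^S$ values in (i), and at most $(n+1)^{NS}$ values in (ii). The likelihood ratio of any fixed model has mean at most $1$. Sum over the possible values and apply Markov's inequality. ∎
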